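# Randomized Calibration Is Prequential Randomness up to a Vanishing Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what is certified by calibration, the prequential form of von Mises's definition of randomness, when selection rules may toss coins. For binary outcomes and forecasts from computable finite grids, the calibration error of an individual record equals the least asymptotic change in the forecasts that makes the record computably unpredictable. A parallel equivalence holds for Martin-Löf typicalness, with calibration taken relative to some oracle of PA degree. For arbitrary forecasts in $[0,1]$ and unrestricted rules, an analytic event can be excluded by countably many rules if and only if it has probability zero whenever the forecasts are asymptotically correct. The coins are necessary: for every countable family of deterministic rules there is a collective from which one fixed lottery, blind to the outcomes, almost surely draws a subsequence with limiting frequency 1. Consequently, the events excluded by deterministic rules are not the common null sets of any family of probability measures.

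## 1 Introduction

The oldest definition of randomness is von Mises's [11], made precise by Wald [21] and Church [2]. A binary sequence is a *collective* if no rule from a given countable family selects an infinite subsequence with the wrong frequency of ones. Dawid [3] carried this definition over to records of probability forecasts and outcomes, where it is called *calibration*. Ville [17] showed that collectives can violate laws of probability, and the theory turned to martingales and to effective null sets [10]. Vovk and Shen [19] proved that these two later approaches agree for forecast records. Calibration remained outside that equivalence.

What does calibration certify, then? One limitation is well known: frequencies cannot detect errors in the forecasts that tend to zero. A coin whose bias slowly vanishes produces collectives that are not random for the fair coin [8, 15]. The question is whether this is the only limitation.

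We show that it is, provided that a rule may select each round with a probability of its choosing. For forecasts from computable finite grids we prove this record by record, for unpredictability (Theorem 1) and, using PA oracles, for typicalness (Theorem 2). For arbitrary forecasts and unrestricted rules we identify the analytic events that calibration can exclude (Theorem 3). For von Mises's own deterministic rules the answer is negative: they cannot enforce even a weighted strong law of large numbers with explicit, non-random weights (Theorem 4).

### Earlier work

Dawid [3] proved that two computable, computably calibrated forecasting systems agree asymptotically. Kalai, Lehrer and Smorodinsky [7] related almost sure calibration to merging with the true distribution. Persiau, De Bock and de Cooman [12] found the smallest interval for which a sequence is Church random, assuming that it is random for a computable forecasting system. In all these results a good forecaster is given in advance. Our task is to produce one from a single calibrated record, or from an event that rules fail to exclude.

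Ambos-Spies et al. [1] characterized Church's collectives by a restricted class of martingales. In [13], randomness for an interval is reproduced by precise forecasts that the gambler cannot access; our gambler sees the corrected forecasts. Weighted calibration appears in [6]. Theorem 3 is a counterpart, for selection rules, of Ville's characterization of null sets by martingales and of its prequential version for analytic events [20]. It is also related to Shmaya's theorem [16] on the manipulability of prequential tests. Borrowed techniques are credited where they are used.

### Notation

Fix non-empty Borel sets $F_n\subseteq[0,1]$ of permitted forecasts. A *record* is an element $\pi=(p_1,y_1,p_2,y_2,\ldots)$ of $\Pi:=\prod_n(F_n\times\{0,1\})$, which carries the product topology. Its first $n$ rounds form $\pi^n$. For a finite record $x$, the set of records continuing $x$ is $\Gamma_x$. We write $\Omega:=\{0,1\}^\infty$ and $\Omega^\diamond:=\{0,1\}^*$, and $\Box$ is the empty sequence. Throughout, $\eta_n:=2^{-n-1}$ and $\log$ is binary.

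In the *grid case*, $(F_n)$ is a computable sequence of finite sets of rationals. In the *coin case*, $F_n=\{1/2\}$ for all $n$, and we identify $\Pi$ with $\Omega$.

For an oracle $A$, an *$A$-computable* function is always total and rational-valued. We call $A$ a *PA oracle* if it computes a member of every non-empty effectively closed subset of $\Omega$. Some non-empty effectively closed set consists entirely of PA oracles (see [4]).

## 2 Calibration

A *rule* $w$ assigns a number $w(x,p)\in[0,1]$ to each finite record $x$ and each permitted next forecast $p$. It is *deterministic* if its values lie in $\{0,1\}$. Along a record $\pi$ we write $w_n:=w(\pi^{n-1},p_n)$.

**Definition 1.** *The* bias *of $\pi$ under $w$ is*

$$\operatorname{bias}(w,\pi):=\limsup_{n\to\infty}\frac{\bigl|\sum_{i\le n}w_i(y_i-p_i)\bigr|}{\sum_{i\le n}w_i}$$

*if $\sum_i w_i=\infty$, and is $0$ otherwise. In the grid case, the* calibration error $\operatorname{err}_A(\pi)$ *is the supremum of $\operatorname{bias}(w,\pi)$ over all $A$-computable rules $w$.*

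For deterministic rules, zero bias is the condition of von Mises and Dawid. A general rule has the same frequency meaning. Fix $\pi$ and keep round $n$ with probability $w_n$, independently of the other rounds. If $\sum w_n<\infty$, almost surely only finitely many rounds are kept. Otherwise, by the strong law of large numbers, the bias is almost surely the upper limit of the absolute difference between the average outcome and the average forecast over the kept rounds.

## 3 Corrections

A *correction* of $\pi$ is a sequence $q=(q_1,q_2,\ldots)$ in $[0,1]$. Its *size* is $\limsup_n|q_n-p_n|$. We test the *extended record* $(p_1,q_1,y_1,p_2,q_2,y_2,\ldots)$, treating $q_n$ as the forecast and $p_n$ as side information.

A *superfarthingale* is a non-negative function $V$ on finite extended records with rational $q_i$ such that

$$V(x)\ge(1-q)V(x,p,q,0)+qV(x,p,q,1)\tag{1}$$

for all $x,p,q$. It is the capital of a gambler who sees both forecasts and bets at the corrected odds.

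**Definition 2.** *In the grid case, a rational correction is* $A$-unpredictable *if every $A$-computable superfarthingale is bounded along the extended record.*

A *model* is a pair of functions $\phi,\psi:\Omega^\diamond\to[0,1]$ with $\phi(u)\in F_{|u|+1}$. After outcomes $u$, the announced forecast is $\phi(u)$ and the true probability of 1 is $\psi(u)$. Let $\mathbb P_\psi$ be the resulting distribution of the outcomes and $\mathbb P^{\phi,\psi}$ that of the record.

In the grid case the models form an effectively compact space $\mathcal M$. A *test* is a uniformly effectively open sequence of sets $G_m\subseteq\Omega\times\mathcal M$, $m\ge1$, such that

$$\mathbb P_\psi\{\omega\mid(\omega,\phi,\psi)\in G_m\}\le2^{-m}$$

for all models. There is a universal test, whose intersection contains the intersection of every test. The proof of [19, Lemma 3], which goes back to Levin [9], applies to $\mathcal M$ without change.

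**Definition 3.** *In the grid case, a correction $q$ of $\pi$ is* typical *if there is a model such that $p_n=\phi(y_1,\ldots,y_{n-1})$ and $q_n=\psi(y_1,\ldots,y_{n-1})$ for all $n$, and $((y_1,y_2,\ldots),\phi,\psi)$ lies outside the intersection of the universal test.*

In the coin case this says exactly that $(q_1,y_1,q_2,y_2,\ldots)$ is typical in the sense of [19].

## 4 Main results

**Theorem 1.** *In the grid case, for every oracle $A$ and every record $\pi$, the least size of an $A$-unpredictable correction of $\pi$ exists and equals $\operatorname{err}_A(\pi)$.*

In particular, a record has zero bias under all computable rules if and only if a vanishing change in its forecasts keeps every computable gambler's capital bounded.

**Theorem 2.** *In the grid case, the following are equivalent for every record $\pi$ and every $c\in[0,1]$:*

*(a) $\operatorname{err}_A(\pi)\le c$ for some PA oracle $A$;*

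*(b) $\pi$ has a typical correction of size at most $c$.*

*Moreover, for each PA oracle $A$ there is a randomized algorithm with oracle $A$ that outputs $q_n$ after reading $\pi^{n-1}$ and $p_n$ and, on every record $\pi$, almost surely produces a typical correction of size at most $\operatorname{err}_A(\pi)$.*

The oracle has its usual role here: a sequence is Martin-Löf random exactly when it is computably random relative to some PA oracle.

The next theorem needs neither algorithms nor grids. Call a model *$c$-accurate* if

$$\limsup_{n\to\infty}\ \max_{|u|=n}|\phi(u)-\psi(u)|\le c.$$

**Theorem 3.** *Let $E\subseteq\Pi$ be analytic and $c\in[0,1]$. Exactly one of the following holds:*

*(a) there are countably many rules such that each $\pi\in E$ has bias greater than $c$ under one of them;*

*(b) the supremum of $\mathbb P^{\phi,\psi}(E)$ over $c$-accurate models is $1$.*

*In case (a), $E$ has probability zero under every model for which $\limsup_n|\phi(y_1,\ldots,y_n)-\psi(y_1,\ldots,y_n)|\le c$ almost surely.*

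*Remark 1.* The rules in (a) are arbitrary functions, as the farthingales defining upper probability in [19] are. If the $F_n$ are countable, they are automatically Borel. For uncountable $F_n$ we make no claim about their measurability.

In the coin case, say that a family of rules *excludes* $E$ if each element of $E$ has positive bias under one of them. Call a probability measure on $\Omega$ a *von Mises measure* if each deterministic rule has zero bias almost surely.

**Corollary 1.** *For an analytic set $E\subseteq\Omega$ the following are equivalent:*

*(i) countably many rules exclude $E$;*

*(ii) $E$ is null for every von Mises measure;*

*(iii) $\mathbb P_\psi(E)=0$ whenever $\max_{|u|=n}|\psi(u)-1/2|\to0$.*

This is a completeness theorem. Every Borel law that holds almost surely in all probability models of von Mises's axioms can be derived, sequence by sequence, from countably many randomized selections. The original axioms are incomplete in this sense. Let $m(n)$ be the largest odd divisor of $n$.

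**Theorem 4.** *In the coin case, for every countable family of deterministic rules there is a sequence $(y_1,y_2,\ldots)$ that has zero bias under each of them and satisfies*

$$\lim_{N\to\infty}\frac{\sum_{n\le N}y_n/m(n)}{\sum_{n\le N}1/m(n)}=1.\tag{2}$$

The denominator in (2) diverges. So keeping round $n$ with probability $1/m(n)$ almost surely extracts from this collective a subsequence in which ones have frequency 1. Ville's example violates a law that a coin with vanishing bias can also violate. By contrast, (2) has probability zero under every $\mathbb P_\psi$ with $\sup\psi<1$ (Lemma 1 below). Applied to the computable deterministic rules, Theorem 4 gives a Church collective with the largest possible calibration error, $1/2$.

**Corollary 2.** *There is no family of probability measures on $\Omega$ whose common null Borel sets are exactly the Borel sets excluded by countably many deterministic rules.*

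## 5 Proofs of the theorems and corollaries

We will use Ville's inequality [17]: a non-negative supermartingale with initial value 1 ever reaches $C$ with probability at most $1/C$. Two elementary lemmas convert rules into bets and bets into rules.

**Lemma 1.** *Let $w_i,q_i\in[0,1]$ and $y_i\in\{0,1\}$. For $|\lambda|\le1/2$ put $M_n^\lambda:=\prod_{i\le n}(1+\lambda w_i(y_i-q_i))$. Then*

$$\ln M^\lambda_n\ge\lambda\sum_{i\le n}w_i(y_i-q_i)-\lambda^2\sum_{i\le n}w_i.\tag{3}$$

*Suppose that $M^\lambda$ is bounded for each rational $\lambda\in[-1/2,1/2]$. Then either $\sum w_i<\infty$ or $\sum_{i\le n}w_i(y_i-q_i)=o(\sum_{i\le n}w_i)$. In particular, if the $w_i$ are the values of a rule $w$ along $\pi$, then $\operatorname{bias}(w,\pi)$ is at most the size of $q$.*

*Proof.* Inequality (3) follows from $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$. If $\sum w_i=\infty$, divide (3) by $|\lambda|\sum_{i\le n}w_i$, let $n\to\infty$, and then let $\lambda\to0$ from either side. For the last claim write $y_i-p_i=(y_i-q_i)+(q_i-p_i)$. □

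Under a model, with $q_i=\psi(y_1,\ldots,y_{i-1})$, each $M^\lambda$ is a non-negative martingale. The conclusions of Lemma 1 therefore hold almost surely for each rule.

For $\epsilon>0$ and $a,b\ge0$ define the *gain*

$$g:=a(y-p-\epsilon)+b(p-y-\epsilon).$$

This is the profit from buying $a$ tickets and selling $b$ tickets on the event $y=1$, at price $p$ and with commission $\epsilon$ per ticket. Definition 1 immediately gives the following fact.

$(\ast)$ *If two rules $a$ and $b$ both have bias less than $\epsilon$ on $\pi$, the partial sums of their gains along $\pi$ are bounded above.*

**Lemma 2.** *Let $\epsilon>0$, $0\le\eta\le\min(\epsilon,1/2)$ and $p\in[0,1]$. Put*

$$q^+:=\min(p+\epsilon,1-\eta),\qquad q^-:=\max(p-\epsilon,\eta),$$

*so that $q^\pm\in[0,1]$ and $|q^\pm-p|\le\epsilon$. Let $u,u_0,u_1\ge0$ satisfy $(1-q)u_0+qu_1\le u$ for both $q=q^+$ and $q=q^-$. Define*

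$$a:=\max(u_1-u_0,0)\,\mathbf 1\{p+\epsilon\le1-\eta\},\qquad b:=\max(u_0-u_1,0)\,\mathbf 1\{p-\epsilon\ge\eta\}.$$

*Then $a,b\le u/\epsilon$, and $u_y-u\le g+2\eta u$ for both values of $y$.*

*Proof.* By symmetry assume $u_1\ge u_0$, so that $b=0$. If $p+\epsilon\le1-\eta$, take $q=p+\epsilon$. Then $a\le u_1\le u/\epsilon$, and

$$u_y-u\le u_y-(1-q)u_0-qu_1=a(y-q)=g.$$

Otherwise $a=0$ and $u_y\le u_1\le u/(1-\eta)\le u+2\eta u$. □

### Theorem 1

For an $A$-computable rule and rational $\lambda$, the process $M^\lambda$ is an $A$-computable superfarthingale. By Lemma 1, every $A$-unpredictable correction has size at least $c:=\operatorname{err}_A(\pi)$. We construct one of size at most $c$.

Choose rationals $\epsilon_k>c$ decreasing to $c$, and list all $A$-computable superfarthingales as $V_1,V_2,\ldots$. Neither sequence need be computable. A *corrector* is an $A$-computable function that produces $q_n$ from the first $n$ rounds of a record. It may use $y_n$; the gambler still sees $q_n$ before betting on $y_n$.

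We construct correctors $R_k$, times $t_0<t_1<\cdots$, and rationals $\gamma_k>0$ such that, with $N_k:=\sum_{i\le k}\gamma_iV_i$:

1. the supremum of $N_k$ along $\pi$, corrected by $R_k$, is less than 1;
2. for $k\ge1$, $R_k$ agrees with $R_{k-1}$ in rounds $n\le t_k$, and satisfies $|q_n-p_n|\le\epsilon_k$ in all later rounds.

This suffices. By property 2 the corrections of $\pi$ stabilize in each round, and the limit has size at most $c$. Each finite prefix of the limit is produced by $R_k$ for all large $k$. So property 1 gives $V_i\le1/\gamma_i$ along the limit, for every $i$.

Start with $N_0=0$, $t_0=0$ and $R_0\equiv1/2$. At stage $k$ choose rationals $\alpha<\beta<1$, with $\alpha$ above the supremum in property 1 for $k-1$. For an arbitrary record and a time $t$ with $\eta_t\le\epsilon_k$, define *attempt $t$* as follows.

Correct the first $t$ rounds by $R_{k-1}$. If $N_{k-1}$ has reached $\alpha$ by time $t$, the attempt is void. Otherwise let $\gamma$ be the largest of $1,1/2,1/4,\ldots$ for which $N:=N_{k-1}+\gamma V_k$ stays below $\alpha$ through time $t$. In each round $n>t$, form $q^\pm$ from $p_n$, $\epsilon_k$ and $\eta_n$, and choose the one that gives the smaller value of $N$ at the actual outcome (choose $q^-$ in case of a tie). The attempt *fails* at the first time when $N>\beta$.

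Run these attempts in succession. Begin at a fixed $t>t_{k-1}$ with $\eta_t\le\epsilon_k$. Whenever an attempt fails at a time $n$, discard its corrections and begin attempt $n$.

Consider round $n$ of an attempt, with current extended record $x$, and put

$$u:=N(x)\le\beta,\qquad u_y:=\min_{q\in\{q^-,q^+\}}N(x,p_n,q,y).$$

By (1), Lemma 2 applies. It gives $a_n,b_n\in[0,1/\epsilon_k]$, which are $A$-computable from the first $n-1$ rounds and $p_n$. Put $a_n=b_n=0$ before the first attempt and after a void one. Then $\epsilon_ka$ and $\epsilon_kb$ are $A$-computable rules, so their biases on $\pi$ are at most $c<\epsilon_k$. By $(\ast)$, the partial sums of the gains of $(a_n,b_n)$ along $\pi$ are bounded above.

No attempt is void on $\pi$. By Lemma 2, an attempt that begins at $t$ and fails at $n$ contributes at least $\beta-\alpha-2\sum_{t<i\le n}\eta_i$ to these sums. Since $\sum\eta_i<\infty$, some attempt never fails on $\pi$. Let $t_k$ and $\gamma_k$ be its starting time and coefficient. Let $R_k$ follow $R_{k-1}$ through round $t_k$ and afterwards minimize $N_k$ as above. Both properties hold. □

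### Part "(b) implies (a)" of Theorem 2

This is the compactness argument behind the randomness-preserving basis theorem (see [4]). Let $\mathcal C$ be a non-empty effectively closed set of PA oracles. Number the pairs consisting of an oracle program and a rational $\lambda\in[-1/2,1/2]$ by $l=1,2,\ldots$.

Given an oracle $A$ and a model, let $M^{l,A}$ be the process of Lemma 1 with weights computed by the $l$th program from $A$ and the record, and with $q_i$ given by $\psi$. Freeze the process as soon as a computation fails to return a rational in $[0,1]$. It is a non-negative $\mathbb P_\psi$-martingale with initial value 1. The sets

$$H_m:=\{(A,\omega,\phi,\psi)\mid \exists l,n:\ M^{l,A}_n>2^{m+l}\}$$

are uniformly effectively open. By Ville's inequality, each section of $H_m$ with $A,\phi,\psi$ fixed has $\mathbb P_\psi$-probability at most $2^{-m}$. Since $\mathcal C$ is effectively compact and non-empty, the sets

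$$G_m:=\{(\omega,\phi,\psi)\mid\forall A\in\mathcal C:\ (A,\omega,\phi,\psi)\in H_m\}$$

form a test.

Let a model witness the typicalness of a correction of size at most $c$. Then $((y_1,y_2,\ldots),\phi,\psi)\notin G_m$ for some $m$. Hence there is $A\in\mathcal C$ for which every $M^{l,A}$ is bounded. Lemma 1 gives $\operatorname{err}_A(\pi)\le c$.

### The rest of Theorem 2

It remains to construct the algorithm, since its existence shows that (a) implies (b). Fix a PA oracle $A$. In this subsection $q_n$ ranges over the finite set $Q_n$ of multiples of $\eta_n^2$ in $[\eta_n,1-\eta_n]$.

For rational $\epsilon>0$, rational $\lambda\in(0,1/2]$ and $\sigma\in\{-1,1\}$, consider the superfarthingale

$$\prod_{i\le n}\bigl(1-\sigma\lambda S_i(y_i-q_i)\bigr),\qquad S_i:=\mathbf 1\{\sigma(q_i-p_i)>\epsilon\}.\tag{4}$$

**Lemma 3.** *There is an $A$-computable superfarthingale $U$ that dominates each process (4) to within a constant factor, and such that every correction along which $U$ is bounded is typical.*

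*Proof.* The first step is the argument of [19, Section 5], on a finitely branching tree. Let $(G_m)$ be the universal test, and consider only models with $\psi(u)\in Q_{|u|+1}$. For a finite extended record $x$, let $K_x$ be the set of triples $(\omega,\phi,\psi)$ whose extended record begins with $x$. The sets $K_x$ are uniformly effectively compact. Hence $B_m:=\{x\mid K_x\subseteq G_m\}$ is recursively enumerable, uniformly in $m$, and closed under extension.

Let $W_m(x)$ be the supremum, over models used from $x$ onwards, of the probability of entering $B_m$. This is a superfarthingale, because models for the two subtrees following a round can be chosen independently. It is lower semicomputable, by backward induction from finite parts of $B_m$. Entering $B_m$ under a model implies $(\omega,\phi,\psi)\in G_m$, so $W_m(\Box)\le2^{-m}$.

Suppose a correction is not typical, and let $x_n$ be the prefixes of its extended record. Then $\bigcap_nK_{x_n}\subseteq G_m$ for each $m$. By compactness, some $x_n$ belongs to $B_m$. Thus $\sum_mW_m(x_n)\to\infty$.

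Let $W$ be $\sum_mW_m$ plus the sum of the processes (4), effectively enumerated and taken with coefficients $1/2,1/4,\ldots$. The superfarthingales $V\ge W$ with $V(\Box)\le2$ are bounded by $2/(\eta_1\cdots\eta_n)$ at length $n$. They therefore form a non-empty effectively closed subset of a computable product of compact intervals. This product is a computable image of $\Omega$, so $A$ computes one such $V$ to arbitrary precision. For $x$ of length $n$, compute a rational

$$U(x)\in[V(x)+2^{-n},\,V(x)+2^{-n+1}].$$

Then $U$ satisfies (1) and $U\ge W$. □

The algorithm plays against $U$ by randomizing between neighbouring grid points, as in [5, 18]. In round $n$, let $x$ be the extended record so far, and put

$$h(q):=U(x,p_n,q,1)-U(x,p_n,q,0).$$

By (1),

$$U(x,p_n,q,y)-U(x)\le h(q)(y-q),\qquad |h(q)|\le U(x)/\eta_n.$$

If $h(\eta_n)\le0$, output $\eta_n$. Failing that, if $h(1-\eta_n)\ge0$, output $1-\eta_n$. In both cases the next value of $U$ is at most $U(x)/(1-\eta_n)$.

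In the remaining case there are neighbours $q'<q''$ in $Q_n$ with $h(q')>0\ge h(q'')$. Output one of them, with rational probabilities chosen so that $\mathbb E h(q_n)=0$. For either $y$,

$$\mathbb E\,h(q_n)(y-q_n)=\mathbb E\,h(q_n)(q'-q_n)\le\eta_nU(x).$$

Fix a record $\pi$. From now on, probabilities refer only to the algorithm's coins. Writing $U_n$ for the value of $U$ after round $n$, we have shown that $U_n\prod_{i\le n}(1-\eta_i)$ is a supermartingale. The product is at least $1/2$. Hence $\mathbb EU_n\le2U(\Box)$, and $U_n$ is almost surely bounded. By Lemma 3 the correction is almost surely typical.

To bound its size, we average Dawid's comparison argument [3] over the coins. Fix a rational $\epsilon>\operatorname{err}_A(\pi)$ and a sign $\sigma$, and put $w_n:=\mathbb ES_n$, with $S_n$ as in (4). This number is rational and $A$-computable from $\pi^{n-1}$ and $p_n$, so it defines an $A$-computable rule $w$.

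The expectations of (4) are bounded in $n$. By Jensen's inequality, the expectations of their logarithms are at most some constant $C_\lambda$. Now (3) gives

$$\begin{aligned}\sigma\sum_{i\le n}w_i(y_i-p_i)&=\mathbb E\sum_{i\le n}\sigma S_i(y_i-q_i)+\mathbb E\sum_{i\le n}\sigma S_i(q_i-p_i)\\&\ge(\epsilon-\lambda)\sum_{i\le n}w_i-C_\lambda/\lambda.\end{aligned}$$

If $\sum w_i=\infty$, then $\operatorname{bias}(w,\pi)\ge\epsilon$, since $\lambda$ is arbitrarily small. This contradicts the choice of $\epsilon$. So $\sum w_i<\infty$, and by the Borel–Cantelli lemma $\sigma(q_n-p_n)\le\epsilon$ for all large $n$, almost surely. Taking both signs and all such $\epsilon$ completes the proof. □

### Theorem 3

The last sentence of the theorem follows from the comment after Lemma 1. It also shows that (a) and (b) are incompatible. We prove that (b) holds when (a) fails.

Call an arbitrary subset of $\Pi$ *small* if it satisfies (a). Small sets are closed under subsets and countable unions. They have one further closure property: if $Z_x\subseteq\Gamma_x$ is small for each finite record $x$, then $\bigcup_xZ_x$ is small, even when there are uncountably many $x$. Indeed, for each $n$ and $j$, take the rule that is zero for $n$ rounds and then follows the $j$th rule for $Z_{\pi^n}$. Changing finitely many weights does not change the bias.

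Let $B$ be a set of finite records closed under extension. Define $v_\epsilon(B\mid x)$ as the supremum of the probability of entering $B$, starting from $x$, over models with $|\phi-\psi|\le\epsilon$ everywhere. This function takes values in $[0,1]$ and equals 1 on $B$. Choosing models independently in the two subtrees gives

$$(1-q)\,v_\epsilon(B\mid x,p,0)+q\,v_\epsilon(B\mid x,p,1)\le v_\epsilon(B\mid x)\tag{5}$$

for every permitted $p$ and every $q\in[0,1]$ with $|q-p|\le\epsilon$.

Let $\epsilon>c$ and $0<\delta<1$. Say that $D\subseteq\Pi$ is *$(\epsilon,\delta)$-thick at $x$* if $v_\epsilon(B\mid x)>1-\delta$ whenever $B$ is closed under extension and the records in $D\cap\Gamma_x$ that never enter $B$ form a small set. Taking $B=\emptyset$ shows that thickness implies $D\cap\Gamma_x\ne\emptyset$.

The next lemma is a form of Lévy's zero-one law modulo small sets. Its restarting argument is modelled on [14].

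**Lemma 4.** *For every $D\subseteq\Pi$, the records in $D$ that have only finitely many prefixes at which $D$ is $(\epsilon,\delta)$-thick form a small set.*

*Proof.* For each $x$ at which $D$ is not thick, choose $B_x$ with $v_\epsilon(B_x\mid x)\le1-\delta$ such that the set $Z_x$ of records in $D\cap\Gamma_x$ avoiding $B_x$ is small. Then $Z:=\bigcup_xZ_x$ is small.

Fix $n$, and define two rules $a,b$ as follows. They are zero for $n$ rounds, and $x_0$ is the record after those rounds. If $D$ is thick at $x_j$, the rules are zero from then on. Otherwise they are obtained in each round by applying Lemma 2, with $\eta=0$, to the current value and the two possible next values of $v_\epsilon(B_{x_j}\mid\cdot)$. This is allowed by (5), and gives $a,b\in[0,1]$. Continue until the record enters $B_{x_j}$, and call it $x_{j+1}$ at that moment.

The gains between $x_j$ and $x_{j+1}$ add up to at least $\delta$. If $\pi\in D\setminus Z$ has no thick prefix of length at least $n$, then all the $x_j$ exist and the partial sums of the gains are unbounded above. By $(\ast)$, one of $a,b$ has bias at least $\epsilon>c$ on $\pi$. Take the union over $n$. □

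Suppose $E$ is not small. Being analytic and non-empty, it is the image of $\mathbb N^\infty$ under a continuous map $f$. For a finite sequence $s$ of natural numbers, let $E_s$ be the image of the set of continuations of $s$. Thus $E_\Box=E$ and $E_s=\bigcup_iE_{si}$. Fix $\delta\in(0,1)$, and for $k\ge0$ put

$$\epsilon_k:=c+2^{-k},\qquad\delta_k:=2^{-k-1}\delta.$$

We build a model in stages. By Lemma 4, $E$ is $(\epsilon_0,\delta_0)$-thick at some $x_0$. Initially $\phi$ announces the forecasts in $x_0$, and $\psi$ produces its outcomes with probability one.

Stage $k$ starts from a finite record $x$ with a label $s\in\mathbb N^k$ such that $E_s$ is $(\epsilon_k,\delta_k)$-thick at $x$. Consider the proper extensions $x'$ of $x$ at which some $E_{si}$ is $(\epsilon_{k+1},\delta_{k+1})$-thick, and let $B$ consist of these records and all their extensions. By Lemma 4, applied to each $E_{si}$, the records in $E_s\cap\Gamma_x$ that avoid $B$ form a small set. Hence $v_{\epsilon_k}(B\mid x)>1-\delta_k$.

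There is therefore a model with $|\phi-\psi|\le\epsilon_k$ that enters $B$ by some finite deadline with probability greater than $1-\delta_k$. Follow it. The first record reached in $B$ is one of the $x'$; give it a corresponding label $si$ and begin stage $k+1$. If the deadline is missed, use any permitted forecasts and put $\psi=\phi$ thereafter. Do the same on outcome sequences that depart from $x_0$.

The forecasts are functions of the past outcomes, and each stage has a deadline. By induction, only finitely many binary strings belong to stages before $k$ or precede the end of $x_0$. At all other strings $|\phi-\psi|\le\epsilon_k$. So the model is $c$-accurate.

With probability at least $1-\delta$, every stage succeeds. In that event the starting records $x_k$ are longer and longer prefixes of the generated record $\pi$, and their labels $s_k$ are the prefixes of some $\tau\in\mathbb N^\infty$. By thickness, $s_k$ has a continuation $\tau_k$ with $f(\tau_k)\in\Gamma_{x_k}$. Then $\tau_k\to\tau$ and $f(\tau_k)\to\pi$, so $\pi=f(\tau)\in E$. Thus $\mathbb P^{\phi,\psi}(E)\ge1-\delta$, which proves (b). □

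### Theorem 4

We will thin each deterministic rule so that it loses a negligible fraction of its selections, while the remaining selections carry a negligible fraction of the weight $1/m(n)$.

First we estimate the total weight. The block $[2^j,2^{j+1})$ contains exactly one integer with each odd part $m<2^{j+1}$. Its weight is therefore at least $\frac12(j+1)\ln2$. So, for some $\kappa>0$ and all large $N$,

$$\sum_{n\le N}1/m(n)\ge\kappa(\log N)^2.\tag{6}$$

Fix a deterministic rule and an arbitrary outcome sequence. Let $r(n)$ be the number of selected rounds among $1,\ldots,n$, and put $L(n):=1+\log n$. Call a selected round $n$ *released* if

$$r(n)\ge m(n)L(n)^2,$$

and *retained* otherwise. This classification is known before $y_n$ is revealed.

**Lemma 5.** *If $r(N)\to\infty$, the number of released rounds up to $N$ is $o(r(N))$. The sum of $1/m(n)$ over retained rounds $n\le N$ is $O(\log N\log\log N)$, uniformly in the rule and the outcome sequence.*

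*Proof.* Fix $n_0$ and $k\ge0$, and consider the released rounds in $(n_0,N]$ of the form $2^km$ with $m$ odd. If the largest of them is $n=2^km$, their number is at most

$$m\le\frac{r(N)}{L(n)^2}\le\frac{r(N)}{\max(1+k,L(n_0))^2}.$$

Summing over $k$, we see that at most $n_0+O(r(N)/L(n_0))$ rounds up to $N$ are released. Since $n_0$ is arbitrary, the first claim follows.

For the second claim, write $L:=L(N)$. To each retained $n\le N$ assign $i:=\lfloor\log r(n)\rfloor$ and $j:=\lfloor\log n\rfloor$. Each index takes at most $L$ values. Both are non-decreasing in $n$, so at most $2L$ pairs $(i,j)$ occur.

At most $2^i$ selected rounds have a given index $i$. Those among them with $m(n)>2^i$ therefore have total weight at most 1. The other retained rounds satisfy $2^i/L^2<m(n)\le2^i$. For a given pair $(i,j)$ their odd parts are distinct, so their total weight is at most $1+2\ln L$. Altogether the weight is at most $L+2L(1+2\ln L)$. □

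Enumerate the given family, and let the deterministic rule $T^k$ select the rounds $n\ge2^{k^2}$ retained by its $k$th member. At most $\sqrt{\log N}$ of the $T^k$ select anything by time $N$. By Lemma 5, on every outcome sequence, the rounds up to $N$ selected by some $T^k$ have total weight

$$O\bigl((\log N)^{3/2}\log\log N\bigr).\tag{7}$$

Enumerate the processes of Lemma 1 for all rules $T^k$ and all rational $\lambda\in[-1/2,1/2]$, with $q_i=1/2$. Let $M$ be their sum with coefficients $1/2,1/4,\ldots$. Then $M$ is finite, and $M(u0)+M(u1)=2M(u)$ for all $u\in\Omega^\diamond$. Define the outcomes recursively: take $y_n=1$ if this does not increase $M$, and $y_n=0$ otherwise.

Along this sequence $M$ never increases, so every $T^k$ has zero bias by Lemma 1. If the $k$th original rule selects infinitely many rounds, then $T^k$ selects all but a vanishing fraction of them, by Lemma 5. Hence the original rule also has zero bias.

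In a round selected by none of the $T^k$, the value of $M$ cannot change, and so $y_n=1$. Comparing (6) and (7) gives (2). □

### Corollaries 1 and 2

Every probability measure on $\Omega$ has the form $\mathbb P_\psi$. It is a von Mises measure if and only if $\psi(y_1,\ldots,y_n)\to1/2$ almost surely (cf. [7]). Indeed, sufficiency follows from Lemma 1. For necessity, apply Lemma 1 to the deterministic rules $\mathbf 1\{\psi>1/2+\epsilon\}$ and $\mathbf 1\{\psi<1/2-\epsilon\}$ with rational $\epsilon>0$. Almost surely, each of them either selects finitely many rounds or has bias at least $\epsilon$.

In Corollary 1, (i) now implies (ii) by the last sentence of Theorem 3, and (ii) implies (iii) by the characterization just proved. The dichotomy of Theorem 3, with $c=0$, shows that (iii) implies (i).

Suppose a family as in Corollary 2 exists. The set on which a given deterministic rule has positive bias is Borel and is excluded by that rule. So the family consists of von Mises measures. The Borel event (2) is excluded by the rule $w_n=1/m(n)$, and is therefore null for the whole family by Corollary 1. By Theorem 4, no countable family of deterministic rules excludes it. This is a contradiction. □

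## 6 Conclusion

The results leave three questions open.

### Deterministic rules

Corollary 2 rules out a description by null sets of the events that deterministic rules exclude, and we have not found another description. A first step would be to determine the weight sequences whose strong law follows from von Mises's original axioms.

### Non-monotonic selection

Kolmogorov–Loveland rules may inspect the outcomes in any order, and so might use some outcomes as coins for selecting others. Can countably many deterministic rules of this kind exclude each event satisfying the conditions of Corollary 1?

### Real-valued forecasts

Theorems 1 and 2 are proved for finite grids. For $F_n=[0,1]$, computable rules are continuous in the forecasts, and the appropriate algorithmic statement is less clear. We also do not know whether, in this case, the rules in Theorem 3 can always be chosen to be Borel.
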